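# Approximation under anisotropy and inhomogeneity via a single stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Akakpo's theorem on nonlinear approximation of anisotropic and inhomogeneous functions by piecewise polynomials over dyadic rectangles, including its version with a prescribed minimal sidelength. The increments of the function between successive uniform grids are mixed into one density, and a rectangle is split when it carries too much mass. Markov's inequality bounds the number of splits, and a power of the same density bounds the error pointwise. The only analytic tool is the equivalence of quasi-norms on polynomials.

**Contents.** 1 Introduction. 2 Adaptive approximation by dyadic piecewise polynomials. 3 Application to density estimation. 4 Proofs of the approximation results.

## 1 Introduction

A function of $d$ variables may be smoother in some directions than in others, and smoother in some regions than in others. The first phenomenon, anisotropy, is described by a vector $\boldsymbol\sigma$ of smoothness indices. The second, inhomogeneity, is described by measuring smoothness in $\mathbb L_p$ and error in $\mathbb L_q$ with $p<q$. The main theorem of Akakpo [Aka12, Theorem 1, refined in Theorem 2] covers both. Let $H(\boldsymbol\sigma)$ be the harmonic mean of the indices. If $H(\boldsymbol\sigma)/d>(1/p-1/q)_+$, then piecewise polynomials on $D$ well-chosen dyadic rectangles achieve an error of order $D^{-H(\boldsymbol\sigma)/d}$. Akakpo applies this result to density estimation, and Xu, Ghosh and Tan [XGT26] use it to study optimal decision trees.

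There are two established ways of proving such rates. The first, due to Birman and Solomyak [BS67] and developed by DeVore and Yu [DY90], splits a cell as long as a local error indicator exceeds a threshold. Along these lines, the proof in [Aka12, Section 4] has four parts:

- a local embedding inequality from $\mathbb L_p$ to $\mathbb L_q$ (Proposition 6);
- a summation of the local errors, with separate cases for $p\le1$ and $p>1$ (Lemma 1);
- a count of the cells that balances two bounds at a critical level (Proposition 7);
- for Theorem 2, error and smoothness estimates for a preliminary linear approximant (Lemma 2).

The most compact form of this method that we know is Gantumur's [Gan17, Theorems 2.2 and 3.8], written for finite elements after [BDDP02]. It still needs a local estimate, a subadditivity property and the two-regime count, and it uses interpolation to vary the secondary Besov index. See also [MSS25] for anisotropic space-time meshes and [KN26] for the counting problem itself.

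The second way selects large terms in a multiscale expansion. Birgé and Massart [BM00] keep all coarse terms and a prescribed number of the largest terms at each finer level. To obtain a tree, Cohen, Dahmen, Daubechies and DeVore [CDDD01] threshold wavelet coefficients, then add and count the ancestors of those retained. Multiscale piecewise polynomial expansions on anisotropic grids are also used by Yang and Fan [YF26] for neural networks.

The purpose of this article is to derive both of Akakpo's theorems from one pointwise estimate. We normalize the $p$-th powers of the multiscale increments and average them into one density $g$. A rectangle with small $g$-mass then has small mass for *every later increment*, so one test at that rectangle settles all finer levels. There are no local $\mathbb L_q$-errors to sum, no critical level to find, no terms to rank and no ancestors to add. The ranges $p\le 1$, $p>1$ and $q=\infty$ are treated together.

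Several ingredients are borrowed. Refining according to an additive set function is the idea of [BS67]. Sharing a summable budget among the levels beyond a uniform grid is the idea of [BM00]. The grids, and the use of telescoping with a polynomial norm inequality, are as in [Aka12]. Combining two pointwise bounds before integrating is in the spirit of Hedberg [Hed72]. Our contribution is the stopping rule based on the mixture $g$, and the shorter argument that it permits.

Section 2 describes the algorithm and states the two theorems. Section 3 records the consequence that is used in density estimation; the probabilistic results of [Aka12] are not reproved here. Section 4 proves the theorems, without relying on any of the works cited above.

## 2 Adaptive approximation by dyadic piecewise polynomials

### 2.1 Notation

Fix $d\ge1$, $\boldsymbol r\in\mathbb N^d$, $\boldsymbol\sigma\in(0,\infty)^d$, $0<p<\infty$ and $0<q\le\infty$, where $\mathbb N=\{0,1,\dots\}$. Integrals and (quasi-)norms refer to the Lebesgue measure $\lambda_d$ on $[0,1]^d$. Since the hypotheses below ignore null sets, $\|\cdot\|_\infty$ means the essential supremum. Put

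$$
\underline\sigma=\min_l\sigma_l,\qquad H(\boldsymbol\sigma)=\Big(\frac1d\sum_{l=1}^d\frac1{\sigma_l}\Big)^{-1},\qquad
\alpha=\frac{H(\boldsymbol\sigma)}d,\qquad \delta=\Big(\frac1p-\frac1q\Big)_+,\qquad b=2^{\underline\sigma/\alpha}.
$$

Let $\mathscr P_{\boldsymbol r}$ be the space of polynomials of degree at most $r_l$ in the $l$-th variable, for each $l$. A dyadic rectangle is a product of $d$ dyadic intervals. If $m$ is a partition of $[0,1]^d$ into $|m|$ dyadic rectangles, $S_{(m,\boldsymbol r)}$ denotes the space of functions that agree with an element of $\mathscr P_{\boldsymbol r}$ on each of them.

For $j\in\mathbb N$, let $\mathcal D_j$ be the partition of $[0,1]^d$ into dyadic rectangles with $l$-th sidelength $2^{-\lfloor j\underline\sigma/\sigma_l\rfloor}$. We say that these rectangles have *level* $j$. The grids are nested. Since $\underline\sigma/\sigma_l\le1$, a rectangle of level $j$ is the union of at most $2^d$ rectangles of level $j+1$, its *children*. Since $\sum_l1/\sigma_l=1/\alpha$,

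$$
|\mathcal D_j|\le b^j\qquad\text{and}\qquad\lambda_d(K)\ge b^{-j}\quad\text{for }K\in\mathcal D_j. \tag{1}
$$

For $s\in\mathbb L_p([0,1]^d)$, let $s_j$ be a best $\mathbb L_p$-approximation of $s$ in the finite-dimensional space $S_{(\mathcal D_j,\boldsymbol r)}$. If a partition $m$ consists of rectangles of $\bigcup_j\mathcal D_j$, we define $t_m\in S_{(m,\boldsymbol r)}$ by

$$
t_m=s_j\quad\text{on each rectangle of $m$ of level $j$.}
$$

### 2.2 Approximation algorithm

The algorithm has two parameters, a starting level $L\in\mathbb N$ and a budget $D\ge1$. For $i\in\mathbb N$, set

$$
\Delta_i=s_{L+i+1}-s_{L+i},\qquad f_i=\frac{|\Delta_i|^p}{\|\Delta_i\|_p^p},\qquad w_i=\frac1{(i+1)(i+2)},
$$

with $f_i=0$ if $\Delta_i=0$. The weights $w_i$ decrease and sum to $1$, so the mixture

$$
g=\sum_{i\ge0}w_if_i
$$

satisfies $\int g\le1$.

Start from the partition $\mathcal D_L$. Whenever the current partition contains a rectangle $K$ of some level $L+i$ such that

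$$
\int_Kg>\frac1{Dw_i}, \tag{2}
$$

replace $K$ by its children. We denote the final partition by $m(L,D)$.

### 2.3 Approximation rate over anisotropic function classes

For $R>0$ and $0<p'\le\infty$, the class $\mathcal S(\boldsymbol r,\boldsymbol\sigma,p,p',R)$ of [Aka12] consists of those $s\in\mathbb L_p([0,1]^d)$ for which the sequence $(2^{j\underline\sigma}\|s-s_j\|_p)_{j\in\mathbb N}$ has $\ell_{p'}$-(quasi-)norm at most $R$. Whatever $p'$, its members satisfy

$$
\|s-s_j\|_p\le R\,2^{-j\underline\sigma}=R\,b^{-\alpha j}\qquad\text{for all }j\in\mathbb N. \tag{3}
$$

This is the only property of $s$ that we use.

**Theorem 1.** *Assume that $H(\boldsymbol\sigma)/d>(1/p-1/q)_+$, and let $s\in\mathcal S(\boldsymbol r,\boldsymbol\sigma,p,p',R)$ for some $0<p'\le\infty$. For every $k\in\mathbb N$, there is a partition $m$ of $[0,1]^d$ into dyadic rectangles such that*

$$
|m|\le2^d\,2^{kd}\qquad\text{and}\qquad\inf_{t\in S_{(m,\boldsymbol r)}}\|s-t\|_q\le C(d,\boldsymbol r,\boldsymbol\sigma,p,q)\,R\,2^{-kH(\boldsymbol\sigma)}.
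$$

Forbidding small rectangles costs one additional term.

**Theorem 2.** *Under the same assumptions, for all $k,J\in\mathbb N$ there is a partition $m$ of $[0,1]^d$ into at most $2^d\,2^{kd}$ dyadic rectangles, each with $l$-th sidelength at least $2^{-J\underline\sigma/\sigma_l}$ for $l=1,\dots,d$, such that*

$$
\inf_{t\in S_{(m,\boldsymbol r)}}\|s-t\|_q\le C(d,\boldsymbol r,\boldsymbol\sigma,p,q)\,R\left(2^{-Jd\left(H(\boldsymbol\sigma)/d-(1/p-1/q)_+\right)\underline\sigma/H(\boldsymbol\sigma)}+2^{-kH(\boldsymbol\sigma)}\right).
$$

***Remark:*** These statements contain Theorems 1 and 2 of [Aka12]. The latter assume in addition that $q\ge1$, that $\sigma_l<r_l+1$, and that $p'\le p$ when $1<p<q$, and they have a constant $C_1(d,\boldsymbol\sigma,p)$ in place of $2^d$. Moreover, our algorithm does not involve $q$, so the same partition and the same approximant serve for all admissible $q$.

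## 3 Application to density estimation

The oracle inequality of [Aka12, Proposition 5] bounds the quadratic risk of a penalized density estimator by a trade-off between approximation error and partition size. Theorem 2 evaluates that trade-off. Let $\mathcal M^J$ be the set of partitions of $[0,1]^d$ into dyadic rectangles with all sidelengths at least $2^{-J}$.

**Corollary 1.** *Under the assumptions of Theorem 1 with $q=2$, for all $J\in\mathbb N$ and $0<v\le R^2$,*

$$
\min_{m\in\mathcal M^J}\Big\{\inf_{t\in S_{(m,\boldsymbol r)}}\|s-t\|_2^2+v|m|\Big\}\le C(d,\boldsymbol r,\boldsymbol\sigma,p)\Big((Rv^\alpha)^{2/(1+2\alpha)}+R^2b^{-2J(\alpha-\delta)}\Big).
$$

***Proof:*** Put $X=(R^2/v)^{1/(1+2\alpha)}\ge1$, and apply Theorem 2 with the largest $k$ such that $2^{kd}\le X$. Then $v|m|\le2^dvX$ and $R^22^{-2kH(\boldsymbol\sigma)}\le4^{H(\boldsymbol\sigma)}vX$, while $vX=(Rv^\alpha)^{2/(1+2\alpha)}$. ∎

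For a sample of size $n$, a bounded density and fixed degrees, $v$ is of order $1/n$. The first term is then the rate $(Rn^{-H(\boldsymbol\sigma)/d})^{2d/(d+2H(\boldsymbol\sigma))}$ found in [Aka12], here for every $p'$.

## 4 Proofs of the approximation results

We may assume that $q\ge p$. Indeed, if $q<p$, then $\|\cdot\|_q\le\|\cdot\|_p$, and replacing $q$ by $p$ leaves $\delta=0$ unchanged. From now on,

$$
1/p=1/q+\delta\qquad\text{and}\qquad0\le\delta<\alpha.
$$

We need one standard fact. There is a constant $A=A(d,\boldsymbol r,p)$ such that, for every dyadic rectangle $I$ and every $P\in\mathscr P_{\boldsymbol r}$,

$$
\sup_I|P|^p\le\frac A{\lambda_d(I)}\int_I|P|^p. \tag{4}
$$

For $I=[0,1]^d$, this holds because $P\mapsto\int|P|^p$ is continuous and positive on the compact set $\{P\in\mathscr P_{\boldsymbol r}:\|P\|_\infty=1\}$. An affine change in each coordinate gives the general case.

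### 4.1 A pointwise bound

**Proposition 1.** *Let $s$ satisfy (3), and let $L\in\mathbb N$ and $D\ge1$. The algorithm stops, and $m=m(L,D)$ satisfies*

$$
|m|\le b^L+(2^d-1)D\qquad\text{and}\qquad\|s-t_m\|_q\le C_0\,R\,b^{-\alpha L}\,(b^L/D)^\delta,
$$

*where $C_0=2^{1+1/p}(Ab)^\delta\sum_{i\ge0}w_i^{-2/p}b^{-(\alpha-\delta)i}$, which is finite since $\alpha>\delta$.*

***Proof:*** The rectangles of level $L+i$ are disjoint and $\int g\le1$, so at most $Dw_i$ of them satisfy (2). There are therefore at most $\sum_iDw_i=D$ splits. Each adds at most $2^d-1$ rectangles to the initial $|\mathcal D_L|\le b^L$. This proves that the algorithm stops and gives the bound on $|m|$.

Let $x\in[0,1]^d$, let $K$ be the rectangle of $m$ containing $x$, and let $L+h$ be its level. Fix $i\ge h$. Since $K$ was not split,

$$
\int_K g\le \frac1{Dw_h}\le \frac1{Dw_i}.
$$

The rectangle $I\in\mathcal D_{L+i+1}$ containing $x$ lies in $K$, and $\Delta_i$ agrees on $I$ with an element of $\mathscr P_{\boldsymbol r}$. By (4), (1) and $w_if_i\le g$,

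$$
f_i(x)\le Ab^{L+i+1}\int_If_i\le\frac{Ab^{L+i+1}}{w_i}\int_Kg\le\frac{Ab^{L+i+1}}{Dw_i^2}.
$$

Thus $w_i^2f_i(x)$ is at most $Ab^{L+i+1}/D$. It is also at most $g(x)$. As $1/p=1/q+\delta$, these two bounds give

$$
\big(w_i^2f_i(x)\big)^{1/p}\le g(x)^{1/q}\,\big(Ab^{L+i+1}/D\big)^\delta\qquad\text{for all }i\ge h, \tag{5}
$$

where $g^{1/q}$ means $1$ if $q=\infty$.

By (3) and the inequality $|u+v|^p\le2^p(|u|^p+|v|^p)$, we have $\|\Delta_i\|_p\le2^{1+1/p}Rb^{-\alpha(L+i)}$. Also by (3), $\sum_j|s-s_j|^p$ is integrable, so $s_j\to s$ almost everywhere. Since $t_m(x)=s_{L+h}(x)$, telescoping and (5) yield, for almost every $x$,

$$
|s(x)-t_m(x)|\le\sum_{i\ge h}|\Delta_i(x)|=\sum_{i\ge h}\|\Delta_i\|_p\,f_i(x)^{1/p}\le C_0\,R\,b^{-\alpha L}\,(b^L/D)^\delta\,g(x)^{1/q}.
$$

It remains to note that $\|g^{1/q}\|_q\le1$. ∎

### 4.2 Proofs of Theorems 1 and 2

***Proof of Theorem 1:*** Take $D=2^{kd}$, choose $L\in\mathbb N$ with $b^L\le D<b^{L+1}$, and let $m=m(L,D)$. Proposition 1 gives $|m|\le2^dD$ and

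$$
\|s-t_m\|_q\le C_0Rb^{-\alpha L}\le C_0b^\alpha RD^{-\alpha}=C_0b^\alpha R\,2^{-kH(\boldsymbol\sigma)}. \tag{6}
$$

∎

***Proof of Theorem 2:*** With budget $1$, condition (2) never holds, so $m(J,1)=\mathcal D_J$. Proposition 1 therefore also gives

$$
\|s-s_J\|_q\le C_0R\,b^{-J(\alpha-\delta)}=C_0R\,2^{-Jd(\alpha-\delta)\underline\sigma/H(\boldsymbol\sigma)}. \tag{7}
$$

Take the partition $m$ from the proof of Theorem 1, and merge its rectangles of level greater than $J$ into the rectangles of $\mathcal D_J$ that contain them. Since the grids are nested, the result is a partition $m'$ with $|m'|\le|m|$. Its rectangles have level at most $J$, so they have the required sidelengths. At each point, $t_{m'}$ equals either $t_m$ or $s_J$. Hence

$$
\|s-t_{m'}\|_q\le2^{1/q}\max\big\{\|s-t_m\|_q,\ \|s-s_J\|_q\big\},
$$

and (6) and (7) complete the proof. ∎
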